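\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\ME}{\mathrm{ME}}

\begin{document}

\title{The functions that the method of ellipcenters minimizes in one iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\textbf{Abstract.}
The method of ellipcenters (ME) minimizes a strongly convex function by moving to the center
of an ellipse fitted to two gradients. Behling, Guigues, and Oviedo showed that one iteration
suffices for a quadratic whose matrix has at most two distinct eigenvalues. In this paper, we
find all strongly convex functions with Lipschitz gradient for which one iteration suffices. We
prove that ME sends every point of a level set to the minimizer if and only if this level set is an
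ellipsoid centered at the minimizer with at most two distinct semi-axes. No symmetry or further
smoothness is assumed, and the dimension is arbitrary. Geometrically, this characterizes these
ellipsoids by their normal chords alone. We deduce a necessary and sufficient condition for
uniform superlinear convergence of ME that does not require a Hessian. Finally, we give
nonquadratic functions that ME minimizes in one iteration, and we show that the characterization
fails for the plane-search variant of ME.

\section{Introduction}

We study when the Method of Ellipcenters (ME) is exact, that is, when its first iterate is already
the solution $x_*$ of
\[
\min_{x\in\R^n} f(x).
\]
Throughout, $n\ge2$ and $f$ belongs to the class $\mathcal F_{\mu,L}$ of $\mu$-strongly convex
functions with $L$-Lipschitz gradient.

Let us first recall the method, which was introduced for quadratics in \cite{ME1} and extended to
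strongly convex functions in \cite{ME2}. Given $x\ne x_*$, let $y\neq x$ be the point where the
line through $x$ with direction $\nabla f(x)$ meets the level set of $x$ again. The segment $[x,y]$
is a \emph{normal chord} of this level set. Write
\begin{equation}\label{frame}
u=\frac{\nabla f(x)}{\|\nabla f(x)\|},\qquad
N=-\frac{\nabla f(y)}{\|\nabla f(y)\|}=\cos\phi\;u+\sin\phi\;e,
\end{equation}
where $e$ is a unit vector orthogonal to $u$ and, by strong convexity, $0\le\phi<\pi/2$. If $\phi=0$,
the next iterate $\ME(x)$ is $(x+y)/2$. If $\phi>0$, consider the ellipses $E$ through $x$ and $y$
such that
\begin{description}
\item[ME1] $E$ lies in the plane $\Pi=x+\mathrm{span}\{u,N\}$;
\item[ME2] $u$ is normal to $E$ at $x$;
\item[ME3] $N$ is normal to $E$ at $y$.
\end{description}
By \cite[Section 3.1]{ME2}, their centers, together with the midpoint of the chord, form the half-line
\begin{equation}\label{halfline}
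S(x)=\Big\{\frac{x+y}{2}+v\Big(e-\frac{\tan\phi}{2}\,u\Big):\ v\ge0\Big\},
\end{equation}
and $\ME(x)$ is defined as the minimizer of $f$ on $S(x)$.

Recently, Behling, Guigues, and Oviedo \cite[Theorem 4.1]{BGO} proved that $\ME(x)=x_*$ for all
$x$ when $f$ is a quadratic with at most two distinct eigenvalues. The same holds for their variants
RelaxME and MomME, which begin with an iteration of ME. On quadratics, ME coincides with the
optimum 2-gradient method studied by Forsythe \cite{Forsythe}, and exactness is a question of linear
algebra. Beyond quadratics, the closest result is due to Bello-Cruz \cite[Theorem 5.1]{BC}. It
concerns the variant that minimizes $f$ on all of $\Pi$, and gives superlinear convergence when
$\nabla^2f(x_*)$ exists and has at most two distinct eigenvalues. Both results are sufficient
conditions. Since ME is defined by the geometry of level sets, it is natural to ask for the converse:
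\emph{which level sets does ME send to the minimizer?}

This is a problem in convex geometry, and we do not know of an earlier treatment, even in the plane.
There it asks for the convex curves in which every normal chord has its two ends on an ellipse
that is tangent to the curve at both and has a fixed center. The classical characterization of
ellipsoids by midpoints of chords (see \cite{Soltan} and its references) uses all chords, whereas we
have one chord through each point. One chord through each point is in general not enough. A smooth
Radon curve is tangent to a centered ellipse at the ends of each pair of conjugate radii, and there are
analytic Radon curves other than ellipses; see \cite{BBT} for these and the related
self-B\"acklund curves.

The paper has three contributions. The first and main one is that normal chords are enough: ME sends a
whole level set to $x_*$ exactly when it is an ellipsoid centered at $x_*$ with at most two distinct
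semi-axes (Theorem \ref{main}). The second is a necessary and sufficient condition for
$\|\ME(x)-x_*\|=o(\|x-x_*\|)$, valid for every $f\in\mathcal F_{\mu,L}$ (Corollary \ref{super}). The
third is that the quadratics of \cite{BGO} are the only functions for which ME remains exact after
adding an arbitrary linear term (Corollary \ref{tilt}), although they are not the only ones for which
it is exact.

A few words on the proof may help the reader. We first show that the gradient lines of the support
function of the level set are arcs of great circles. Along such an arc and its antipodal arc, the
derivative of the squared support function solves a linear delay equation of neutral type. The
solutions that decay at the start of the arc form a two-dimensional space. One of them comes from
ellipses. A second one breaks central symmetry, and a positivity argument excludes it. Some of the
tools are borrowed. The study of a chord map near an invariant chord is familiar from the equichordal
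point problem \cite{Rychlik}. The geodesic property of gradient lines is the standard one for
transnormal functions \cite{Wang}. Exponential weights are usual for neutral equations \cite{HVL}, and
we truncate them in the manner of Agmon \cite{Agmon}.

The rest of the paper goes as follows. Section \ref{sec:chords} reduces the problem to one arc, and
Section \ref{sec:arc} solves it on that arc. Section \ref{sec:conv} contains the results on convergence
in one iteration and on superlinear convergence. Section \ref{sec:ex} gives two examples. One lemma is
proved in the Appendix.

\section*{Notation and terminology}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm, $\Sp$
for the unit sphere of $\R^n$, and $f_*=f(x_*)$. For a function on $\Sp$, the symbol $\nabla$ denotes
the spherical gradient. A \emph{two-axis ellipsoid} centered at $p$ is a set
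$\{x:(x-p)^TA(x-p)=1\}$, where $A$ is symmetric positive definite with at most two distinct
eigenvalues. The letter $C$ denotes positive constants that may change from line to line, and
$F\asymp G$ means $F/C\le G\le CF$.

\section{Normal chords of a level set}\label{sec:chords}

\subsection{Formulation with the support function}

In Sections \ref{sec:chords} and \ref{sec:arc}, we take $x_*=0$ and fix a level set
$\Gamma=\{f=\lambda\}$ with $\lambda>f_*$. For $x,x'\in\Gamma$, strong convexity gives
$\langle\nabla f(x),x-x'\rangle\ge\frac\mu2\|x-x'\|^2$. It follows that the Lipschitz map $x\mapsto u$
from $\Gamma$ onto $\Sp$ has a Lipschitz inverse. In terms of the support function
$h(u)=\max_{x\in\Gamma}\langle x,u\rangle>0$ and $H=\log h$, this inverse is
\begin{equation}\label{support}
x=h(u)\big(u+\nabla H(u)\big),
\end{equation}
see \cite[Section 1.7]{Schneider}. In particular, $\nabla H$ is Lipschitz.

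The length of the chord $[x,y]$ is the root of
\begin{equation}\label{root}
r\mapsto\int_0^1\langle\nabla f(x-sru),u\rangle\,ds.
\end{equation}
This function is Lipschitz in $x$ and decreases in $r$ at rate at least $\mu/2$. Therefore $y$, $N$,
and $\phi$ are Lipschitz functions of $u$. We put
\[
k=\tan\phi,\qquad a=\|\nabla H\|,\qquad \Omega=\{u\in\Sp:a(u)>0\},\qquad \Sigma=\Sp\setminus\Omega .
\]
We also put $h_-(u)=h(-u)$, which is the support function of $-\Gamma$, and $H_-=\log h_-$.

If $\ME(x)=0$ for all $x\in\Gamma$, then $\Gamma$ has the following property.
\begin{description}
\item[(P)] For every $x\in\Gamma$, there are $v\ge0$ and a unit vector $e\perp u$ satisfying
\eqref{frame} such that $\frac12(x+y)+v\big(e-\frac k2u\big)=0$.
\end{description}
When $\phi=0$, property (P) does not require $v=0$. This will allow us to pass to limits in Section
\ref{sec:conv}. \emph{We assume} (P) \emph{until the end of Section \ref{sec:arc}.} Note that $-\Gamma$
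then satisfies (P) as well.

The first lemma translates (P) into equations for $h$.

\begin{lemma}\label{lem:eq}
Let $e_1=-\sin\phi\;u+\cos\phi\;e$ and $a_1=k-a-ak^2$. Then $v=ha$ and
\begin{equation}\label{basic}
\nabla H(u)=-ae,\qquad h_-(N)=h(u)\cos\phi,\qquad \nabla H_-(N)=-a_1e_1 .
\end{equation}
\end{lemma}
\begin{proof}
Since $x-y$ is parallel to $u$, projecting (P) on $u^\perp$ and using \eqref{support} gives
$h\nabla H=-ve$. Hence $v=ha$ and $x=h(u-ae)$. Then (P) yields
\[
-y=x+2ha\Big(e-\frac k2u\Big)=h\big((1-ak)u+ae\big)=h\cos\phi\;(N-a_1e_1).
\]
The point $-y$ lies on $-\Gamma$ and has outer normal $N$. Comparing with \eqref{support} for
$-\Gamma$ gives the last two identities.
\end{proof}

\subsection{Properties of level sets satisfying (P)}

On $\Omega$, the vector $e=-\nabla H/a$ is a locally Lipschitz unit vector field. The next lemma
describes its integral curves.

\begin{lemma}\label{lem:geo}
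The following holds on $\Omega$:
\begin{itemize}
\item[(A)] $k$ is positive, of class $C^1$, and
\begin{equation}\label{riccati}
a\nabla k=(a_1-a)\,e=\big(k-a(2+k^2)\big)e;
\end{equation}
\item[(B)] near each point, $a$ is a continuous function of $H$;
\item[(C)] the integral curves of $e$ are arcs of great circles.
\end{itemize}
\end{lemma}
\begin{proof}
(A) At almost every point of $\Omega$, both $\phi$ and $e$ are differentiable. For a tangent vector
$\xi$ at such a point, $\langle de(\xi),e\rangle=0$ and $\langle de(\xi),u\rangle=-\langle e,\xi\rangle$,
so \eqref{frame} gives
\[
\langle dN(\xi),e_1\rangle=d\phi(\xi)+\langle e,\xi\rangle .
\]
Differentiating $H_-(N)=H+\log\cos\phi$ and using \eqref{basic}, we get
$-a_1(\nabla\phi+e)=-ae-k\nabla\phi$. Since $k-a_1=a(1+k^2)$ and $\nabla k=(1+k^2)\nabla\phi$, this is
\eqref{riccati}. The Lipschitz function $k$ thus has a gradient that agrees almost everywhere with a
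continuous field, so it is $C^1$. A zero of $k$ would be a minimum with $\nabla k=-2e$, which is
impossible.

(B) Use $H$ as one of a system of local $C^1$ coordinates ranging over a box. By \eqref{riccati},
$k=\psi(H)$ with $\psi$ of class $C^1$, and
\[
\psi'(H)\,a^2-\big(2+\psi(H)^2\big)a+\psi(H)=0 .
\]
For fixed $H$, this equation has at most two roots $a$. As $a$ is continuous, it is constant on each
level set of $H$ in the box.

(C) By (B), $e$ is locally the gradient of a $C^1$ function $\rho$ with $\|\nabla\rho\|=1$. The increase
of $\rho$ along a curve is at most its length, with equality for integral curves of $e$. These curves
are therefore locally length minimizing.
\end{proof}

We now turn to the critical points of $h$.

\begin{lemma}\label{lem:crit}
If $u\in\Sigma$, then $\phi(u)=0$, $-u\in\Sigma$, and $h(-u)=h(u)$.
\end{lemma}
\begin{proof}
By \eqref{basic}, it suffices to show that $k(u)=0$. On $\Sigma$ we have $v=0$, so $y=-x$. If $u$ is
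interior to $\Sigma$, then $\Gamma$ contains a cap of a sphere centered at $0$ around $x$, and hence
also the opposite cap. Thus $N=u$.

Otherwise, $u$ is the limit of points $u_j\in\Omega$. Since $\nabla H$ is Lipschitz, the solution of
$\dot u=-\nabla H(u)$ starting at $u_j$ stays in $\Omega$, and along it $a\le\exp(Ct)\,a(u_j)$ for
$t\ge0$. By \eqref{riccati}, $\dot k=k-a(2+k^2)$. As $k$ and $a$ are bounded,
\[
k(u_j)=\int_0^\infty\exp(-t)\,a\,(2+k^2)\,dt,
\]
which tends to $0$ by dominated convergence.
\end{proof}

Since $H$ decreases strictly along $e$, Lemma \ref{lem:geo} shows that every maximal integral curve of
$e$ has the form
\begin{equation}\label{arc}
\gamma(\theta)=\cos\theta\;p+\sin\theta\;q,\qquad 0<\theta<\beta,
\end{equation}
with $p,q$ orthonormal, $\beta<\infty$, and $\gamma(0),\gamma(\beta)\in\Sigma$. We call it an
\emph{arc} of $\Gamma$.

\begin{lemma}\label{lem:anti}
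Every arc of $\Gamma$ is an arc of $-\Gamma$, with the same orientation.
\end{lemma}
\begin{proof}
Along the arc, $N=\gamma(\theta+\phi)$ and $e_1=\gamma'(\theta+\phi)$. The continuous map
$\theta\mapsto\theta+\phi$ fixes $0$ and $\beta$ by Lemma \ref{lem:crit}, so the image of $(0,\beta)$
contains $(0,\beta)$. By \eqref{basic}, $\nabla H_-$ is then tangent to the arc at each of its points.
By Lemma \ref{lem:crit}, $\nabla H_-$ vanishes at the two ends and nowhere in between, and
$H_-(\gamma(\beta))<H_-(\gamma(0))$. Hence $-\nabla H_-$ is a positive multiple of $\gamma'$.
\end{proof}

\section{Analysis along an arc}\label{sec:arc}

\subsection{Equations of the arc}

Fix an arc \eqref{arc}. We work on two copies of the real $\theta$-line, labeled $+$ and $-$. On the copy
$\pm$, we put
\[
h(\theta)=h(\pm\gamma(\theta)),\qquad a=-h'/h,
\]
and for $0\le\theta\le\beta$ we let $\phi$ and $k=\tan\phi$ be those of $\pm\Gamma$ at $\gamma(\theta)$.
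On both copies, $a$ is Lipschitz, and $a$ and $k$ are positive on $(0,\beta)$ and vanish at $0$ and
$\beta$.

Let $T$ send the point $\theta\in(0,\beta)$ of one copy to the point $\theta+\phi$ of the \emph{other}
copy. For a function $F$ on the two copies, we write $F_1=F\circ T$ and $F_2=F\circ T^2$. On each copy of
$(0,\beta)$ we introduce a time $t$ by $dt=d\theta/a$, and denote $d/dt$ by a dot. Since $a\le C\theta$,
the limit $\theta\to0$ corresponds to $t\to-\infty$. In this section and in the Appendix, $e^s$ is the
exponential.

By Lemma \ref{lem:anti}, relations \eqref{basic} and \eqref{riccati} hold on both copies of $(0,\beta)$
and read
\begin{equation}\label{system}
\theta_1=\theta+\phi,\qquad h_1=h\cos\phi,\qquad k=a+a_1+ak^2,\qquad \dot k=a_1-a .
\end{equation}
We also have
\begin{equation}\label{rates}
\dot\theta=a,\qquad \dot h=-a^2h,\qquad |\dot a|\le Ca,\qquad
\frac{d\theta_1}{dt}=\frac{k-a}{1+k^2}.
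\end{equation}

The next lemma shows that, near the start of the arc, $T$ is almost a translation in time.

\begin{lemma}\label{lem:shift}
Near $\theta=0$, the map $T$ is an increasing $C^1$ diffeomorphism, $a\asymp a_1\asymp k$,
$|\dot k|\le k$, and
\begin{equation}\label{dt1}
\frac{dt_1}{dt}=1+O(k|\dot k|).
\end{equation}
The origins of time can be chosen so that, on both copies, $t_1-t$ tends to the same limit $c>0$ as
$t\to-\infty$.
\end{lemma}
\begin{proof}
For small $\theta$ we have $\theta_1<\beta$, so $a_1>0$. Then \eqref{system} gives $a,a_1<k$ and
$|\dot k|\le k$, and \eqref{rates} gives $d\theta_1/dt>0$. Moreover,
\begin{equation}\label{dt1exact}
\frac{dt_1}{dt}=\frac{a_1+ak^2}{a_1(1+k^2)}=1-\frac{k^2\dot k}{a_1(1+k^2)} .
\end{equation}
The first expression is at least $\cos^2\phi=h_1^2/h^2$. Hence $dt_2/dt\ge h_2^2/h^2$, and
$\int_t^{t_2}h^{-2}ds$ is nondecreasing in $t$. It follows that $t_2-t$ stays bounded as $t\to-\infty$.
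Since $|\dot a|\le Ca$, we obtain
\[
\phi+\phi_1=\int_t^{t_2}a\,ds\le C(t_2-t)\min(a,a_2).
\]
Thus $k\le Ca$, $k_1\le Ca_2$, and $t_2-t$ is bounded away from $0$. Every small $\theta$ is an image under
$T$, so $k\le Ca_1$ as well. Now \eqref{dt1} follows from \eqref{dt1exact}.

As $k|\dot k|\le Ca$ is integrable at $-\infty$, the difference $t_1-t$ has a limit on each copy. The sum
of the two limits is $\lim(t_2-t)>0$, and shifting the time on one copy makes them equal.
\end{proof}

We fix these origins of time. For an ellipse with semi-axes $R>r$, one finds
$c=\frac1\alpha\log\frac{1+\alpha}{1-\alpha}$ with $\alpha=1-r^2/R^2$, so that $c>2$. The following lemma,
proved in the Appendix, says that this inequality always holds. In particular, $h$ cannot be degenerate
at the start of an arc.

\begin{lemma}\label{lem:c}
We have $c>2$, and $\theta=O(e^{\delta t})$ as $t\to-\infty$ for some $\delta>0$.
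\end{lemma}

\subsection{A linear equation}

We now regard $T$, $a$, and $\phi$ as given and put $g=(1+ak)\cos\phi>0$. A continuous function $z$ on the
two copies is a \emph{solution} on a set if, on that set,
\begin{equation}\label{linear}
Z:=\frac{z+z_1}{\cos\phi}\quad\text{is of class $C^1$ and}\quad \dot Z=g\,(z_1-z).
\end{equation}
A solution defined near $\theta=0$ on both copies is \emph{decaying} if $z=O(e^{\delta t})$ for some
$\delta>0$.

\begin{lemma}\label{lem:two}
The functions $\sin2\theta$ and $h^2a$ are decaying solutions on $(0,\beta)$.
\end{lemma}
\begin{proof}
Both are $O(\theta)$, so they decay by Lemma \ref{lem:c}. For $z=\sin2\theta$, we have
$Z=2\sin(\theta+\theta_1)$ and $z_1-z=2\cos(\theta+\theta_1)\sin\phi$, while \eqref{rates} gives
$d(\theta+\theta_1)/dt=g\sin\phi$. This proves \eqref{linear}.

For $z=h^2a$, relations \eqref{system} give $z_1=h^2(k\cos^2\phi-a)$ and $Z=h^2\sin\phi$. Therefore
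\[
\dot Z=h^2\cos\phi\,\big(\dot k\cos^2\phi-2a^2k\big)
=h^2\cos\phi\,(1+ak)(k\cos^2\phi-2a)=g\,(z_1-z).\qedhere
\]
\end{proof}

Equation \eqref{linear} has an infinite-dimensional space of solutions, but few of them decay.

\begin{lemma}\label{lem:dim}
Any three decaying solutions have a nontrivial linear combination that vanishes near $\theta=0$ on both
copies.
\end{lemma}
\begin{proof}
Since $c>2$, we can choose $\varepsilon\in(0,1)$, smaller than the three decay rates, such that
\begin{equation}\label{eps}
e^{\varepsilon c}>\frac{1+\varepsilon}{1-\varepsilon}.
\end{equation}
For $\tau$ near $-\infty$, take a nontrivial combination $z$ for which $Z(\tau)=0$ on both copies. Define
\[
\|F\|_\tau^2=\sum_\pm\int_{-\infty}^\tau e^{-2\varepsilon t}F^2\,dt,
\]
where the sum is over the copies. The function $W=e^{-\varepsilon t}Z$ vanishes at $-\infty$ and at $\tau$,
so $\int W\dot W\,dt=0$. For $\sigma\in\{1,-1\}$, this gives
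\[
\|Z+\sigma\dot Z\|_\tau^2=\sum_\pm\int_{-\infty}^\tau\big((1+\sigma\varepsilon)^2W^2+\dot W^2\big)dt .
\]
Hence $\|Z+\dot Z\|_\tau\le\frac{1+\varepsilon}{1-\varepsilon}\|Z-\dot Z\|_\tau$ and
$\|Z\|_\tau+\|\dot Z\|_\tau\le C\|Z-\dot Z\|_\tau$. By \eqref{linear},
\[
2z=Z\cos\phi-\dot Z/g,\qquad 2z_1=Z\cos\phi+\dot Z/g,
\]
and $\cos\phi$ and $g$ tend to $1$ as $t\to-\infty$. It follows that
\[
\|z_1\|_\tau\le\Big(\frac{1+\varepsilon}{1-\varepsilon}+o(1)\Big)\|z\|_\tau .
\]
On the other hand, $t_1-t\to c>0$ and $dt_1/dt\to1$, so the change of variables $t\mapsto t_1$ gives
\[
\|z_1\|_\tau\ge\big(e^{\varepsilon c}-o(1)\big)\|z\|_\tau .
\]
Both terms $o(1)$ tend to $0$ as $\tau\to-\infty$, independently of $z$. By \eqref{eps}, $\|z\|_\tau=0$
once $\tau$ is negative enough.
\end{proof}

To find a decaying solution independent of $\sin2\theta$, put $\zeta=z$ on one copy and $\zeta=-z$ on the
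other. Then \eqref{linear} becomes a system with positive coefficients:
\begin{equation}\label{positive}
\zeta_1=\zeta+Y\cos\phi,\qquad \dot Y=g\,(Y\cos\phi+2\zeta),
\end{equation}
where the first relation defines $Y$.

\begin{lemma}\label{lem:pos}
There is a decaying solution for which $\zeta>0$ and $Y>0$ near $\theta=0$ on both copies.
\end{lemma}
\begin{proof}
Choose $\tau$ so that, for $t\le\tau$, we have $g\cos\phi\ge\frac12$ and $T^{-1}$ lowers the time by at least
$1$. Consider the second equation of \eqref{positive} with
\begin{equation}\label{series}
\zeta=\sum_{j\ge1}(Y\cos\phi)\circ T^{-j},
\end{equation}
a choice that makes the first equation hold. For large $m$, prescribe $Y=0$ for $t<-m$ and $Y(-m)=1$ on
both copies. As all delays are at least $1$, we can solve on $[-m,\tau]$ one unit interval at a time. The
solution is positive there and satisfies $\dot Y\ge Y/2$.

Rescale it so that the larger of the two values $Y(\tau)$ is $1$. Then $0\le Y\le e^{(t-\tau)/2}$, and
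$\zeta$ and $\dot Y$ are $O(e^{t/2})$ on $(-m,\tau]$, uniformly in $m$. By the Arzel\`a--Ascoli theorem and
dominated convergence, a subsequence converges as $m\to\infty$ to a decaying solution of
\eqref{positive}--\eqref{series}. Its function $Y$ is nonnegative, nondecreasing, and not identically zero.

If $Y$ had a zero on each copy, it would vanish on both near $-\infty$, and solving forward would give
$Y\equiv0$. So $Y>0$ on one copy. Then $\zeta>0$ on both copies by \eqref{series}, whence $\dot Y>0$ and
$Y>0$ on both.
\end{proof}

\subsection{Every arc is a quarter of an ellipse}

We can now determine $h$ along the arc.

\begin{theorem}\label{thm:arc}
Every arc \eqref{arc} has length $\beta=\pi/2$ and, with $R=h(p)>r=h(q)$,
\begin{equation}\label{quarter}
h(\gamma(\theta))^2=R^2\cos^2\theta+r^2\sin^2\theta,\qquad 0\le\theta\le\pi/2 .
\end{equation}
\end{theorem}
\begin{proof}
The solution of Lemma \ref{lem:pos} has opposite signs on the two copies, so it is independent of
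$\sin2\theta$ on every neighborhood of $\theta=0$. By Lemmas \ref{lem:two} and \ref{lem:dim}, there is
$\alpha\in\R$ such that
\[
z=h^2a-\alpha\sin2\theta
\]
is a multiple of that solution near $\theta=0$. This function $z$ is defined for all $\theta$, and the
associated $\zeta$ and $Y$ satisfy \eqref{positive} on all of $(0,\beta)$. Choosing suitably the copy on
which $\zeta=z$, we have two cases.

\par\textbf{Case where $\zeta$ and $Y$ are positive near $\theta=0$.}
Suppose that $\zeta>0$ on both copies of $(0,s)$, with $s<\beta$. The second equation of \eqref{positive}
gives $Y>0$ on $(0,s)$, and the first one then gives $\zeta_1>0$ on $(0,s)$. The image of $(0,s)$ under $T$
contains $(0,s+\phi(s))$, and $\phi(s)>0$. So $\zeta>0$ on both copies of a longer interval. Taking the
supremum of such $s$, we get $\zeta>0$ on both copies of $(0,\beta)$.

Thus the integrals of $z$ over the two copies of $(0,\beta)$ have opposite signs. But these integrals are
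equal, since
\[
\int_0^\beta h^2a\,d\theta=\frac{h(0)^2-h(\beta)^2}{2}
\]
is the same on both copies by Lemma \ref{lem:crit}. This case is therefore impossible.

\par\textbf{Case where $\zeta$ and $Y$ vanish near $\theta=0$.}
The same continuation argument gives $\zeta=0$ on $(0,\beta)$, that is, $h^2a=\alpha\sin2\theta$. Since $a>0$
on $(0,\beta)$ and $a(\beta)=0$, we get $\beta=\pi/2$. Integrating $(h^2)'=-2\alpha\sin2\theta$ gives
\eqref{quarter}.
\end{proof}

\section{Convergence of ME in one iteration and superlinear convergence}\label{sec:conv}

\subsection{Convergence in one iteration}

It remains to fit the arcs together.

\begin{theorem}\label{main}
Let $f\in\mathcal F_{\mu,L}$, $\lambda>f_*$, and $\Gamma=\{f=\lambda\}$. The following are equivalent:
\begin{itemize}
\item[(A)] $\ME(x)=x_*$ for every $x\in\Gamma$;
\item[(B)] $\Gamma-x_*$ satisfies {\rm(P)};
\item[(C)] $\Gamma$ is a two-axis ellipsoid centered at $x_*$.
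\end{itemize}
In particular, ME converges in at most one iteration from every starting point if and only if all level
sets $\{f=\lambda\}$, $\lambda>f_*$, are two-axis ellipsoids centered at $x_*$.
\end{theorem}
\begin{proof}
Let $x_*=0$. We already noted that (A) implies (B).

\par\textbf{(B) implies (C).}
If $\Omega$ is empty, $\Gamma$ is a sphere. Otherwise, each point of $\Omega$ lies on an arc, along which
\eqref{quarter} gives
\begin{equation}\label{eikonal}
h^4a^2=(R^2-h^2)(h^2-r^2).
\end{equation}
Take a neighborhood as in Lemma \ref{lem:geo}(B). Inside it, the arcs through two close points share an
interval of values of $h$, on which the right-hand sides of \eqref{eikonal} must agree. So $R$ and $r$ are
constant on each connected component $U$ of $\Omega$. By \eqref{quarter}, $\theta$ is then a function of $h$
on $U$, continuous up to $\partial U$, with $\|\nabla\theta\|=1$. On $\partial U$ we have $a=0$, so $\theta$
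equals $0$ or $\pi/2$.

We claim that two points $p,p'\in\Sigma$ at spherical distance less than $\pi/2$ satisfy $h(p)=h(p')$. Join
them by a shortest geodesic. Each maximal open piece of it contained in $\Omega$ lies in one component $U$
and has its ends in $\partial U$. Along this piece, $\theta$ changes by less than $\pi/2$, so $\theta$, and
hence $h$, takes the same value at both ends. Outside these pieces, $\nabla h=0$. Integrating the derivative
of $h$ along the geodesic proves the claim.

By Lemma \ref{lem:crit}, the claim also applies to $p$ and $-p'$. Therefore points of $\Sigma$ with different
values of $h$ are orthogonal. So $h$ takes finitely many values on $\Sigma$, and the corresponding subsets of
$\Sigma$ span mutually orthogonal subspaces $V_1,\dots,V_m$, with $m\ge2$. Every point of $\Sp$ lies in
$\Sigma$ or on an arc, hence in some $V_i+V_j$. Since $\R^n$ is not a finite union of proper subspaces, $m=2$
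and $\R^n=V_1\oplus V_2$.

Let $R>r$ be the two values, attained on $V_1$ and $V_2$ respectively, and let $P_i$ be the orthogonal
projection on $V_i$. By \eqref{quarter},
\[
h(u)^2=R^2\|P_1u\|^2+r^2\|P_2u\|^2\qquad\text{for all }u\in\Sp .
\]
This is the support function of the ellipsoid with matrix $R^{-2}P_1+r^{-2}P_2$.

\par\textbf{(C) implies (A).}
This is essentially \cite[Theorem 4.1]{BGO}, because $y$ and $S(x)$ depend only on $\Gamma$. Let
$\Gamma=\{x^TAx=1\}$. If $x$ is an eigenvector of $A$, then $y=-x$ and $\ME(x)=0$. Otherwise, the plane
$\mathrm{span}\{x,Ax\}$ is invariant under $A$, is spanned by $Ax$ and $Ay$, and equals $\Pi$. It cuts
$\Gamma$ in an ellipse centered at $0$ that satisfies ME1--ME3. Thus $0\in S(x)$, and $\ME(x)=0$.
\end{proof}

The two-eigenvalue condition of \cite{BGO} does not involve the linear term of the quadratic. The next
corollary shows that this feature singles out quadratics.

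\begin{corollary}\label{tilt}
Let $f\in\mathcal F_{\mu,L}$. ME minimizes $f-\langle b,\cdot\rangle$ in at most one iteration for every
$b\in\R^n$ and every starting point if and only if $f$ is a quadratic whose matrix has at most two distinct
eigenvalues.
\end{corollary}
\begin{proof}
Sufficiency is contained in Theorem \ref{main}. For necessity, fix $x$ and take $b=\nabla f(x)$. By Theorem
\ref{main}, the level sets of $f-\langle b,\cdot\rangle$ are symmetric about $x$, so
\[
f(x+\xi)-f(x-\xi)=2\langle\nabla f(x),\xi\rangle\qquad\text{for all }\xi\in\R^n .
\]
Differentiating in $\xi$ gives $\nabla f(x+\xi)+\nabla f(x-\xi)=2\nabla f(x)$. Being continuous, $\nabla f$ is
affine. So $f$ is quadratic, and Theorem \ref{main} gives the condition on the eigenvalues.
\end{proof}

\subsection{Superlinear convergence}

Since Theorem \ref{main} holds in a class that is closed under rescaling and limits, it has an approximate
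version. For $\lambda>f_*$, define the worst contraction factor on a level set by
\[
\rho(f,\lambda)=\sup_{f(x)=\lambda}\frac{f(\ME(x))-f_*}{\lambda-f_*}.
\]
Let $d(f,\lambda)$ be the infimum of the numbers $\varepsilon\ge0$ such that
$E\subset\{f\le\lambda\}-x_*\subset(1+\varepsilon)E$ for some convex body $E$ bounded by a two-axis ellipsoid
centered at $0$.

\begin{theorem}\label{stable}
Fix $n$, $\mu$, and $L$. For any $f_j\in\mathcal F_{\mu,L}$ and $\lambda_j>\min f_j$, we have
$\rho(f_j,\lambda_j)\to0$ if and only if $d(f_j,\lambda_j)\to0$.
\end{theorem}
\begin{proof}
Replacing $f$ by $x\mapsto(f(x_*+sx)-f_*)/s^2$, with $s^2=\lambda-f_*$, preserves $\mathcal F_{\mu,L}$, $\rho$,
and $d$. So we may assume that every $f_j$ has minimum $0$ at $0$ and that $\lambda_j=1$. It suffices to prove
each implication along a subsequence of an arbitrary subsequence. By the Arzel\`a--Ascoli theorem, we may thus
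assume that $f_j\to f\in\mathcal F_{\mu,L}$ and $\nabla f_j\to\nabla f$ locally uniformly. Let $\Gamma=\{f=1\}$.
Then $d(f_j,1)\to d(f,1)$, and this limit is $0$ exactly when $\Gamma$ is a two-axis ellipsoid centered at $0$.
Also, if $f_j(x_j)=1$ and $x_j\to x$, then \eqref{root} shows that $y_j,u_j,N_j,k_j$ converge to $y,u,N,k$.

Suppose that $\rho(f_j,1)\to0$. Given $x\in\Gamma$, choose such points $x_j$. The iterates
\[
\ME(x_j)=\frac{x_j+y_j}{2}+v_j\Big(e_j-\frac{k_j}{2}u_j\Big),
\]
computed for $f_j$, tend to $0$. So $(v_j)$ is bounded, and a limit point of $(v_j,e_j)$ gives (P) at $x$.
By Theorem \ref{main}, $d(f,1)=0$.

Conversely, suppose that $d(f,1)=0$. Choose $x_j$ attaining the supremum $\rho(f_j,1)$ up to $1/j$, and assume
that $x_j\to x$. By Theorem \ref{main}, $\ME(x)=0$. If $\phi=0$ at $x$, then $(x_j+y_j)/2\to0$. If $\phi>0$,
then $e_j\to e$, and by \eqref{halfline} some points of $S(x_j)$ tend to $0$. In both cases
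$f_j(\ME(x_j))\to0$.
\end{proof}

The proof is by compactness and gives no explicit relation between $\rho$ and $d$. Applied to a single
function, the theorem gives the following criterion.

\begin{corollary}\label{super}
Let $f\in\mathcal F_{\mu,L}$. Then $\|\ME(x)-x_*\|=o(\|x-x_*\|)$ as $x\to x_*$ if and only if
$d(f,\lambda)\to0$ as $\lambda\downarrow f_*$. If $f$ is twice differentiable at $x_*$, this holds if and only
if $\nabla^2f(x_*)$ has at most two distinct eigenvalues.
\end{corollary}
\begin{proof}
Since $f(x)-f_*\asymp\|x-x_*\|^2$, the first condition means that $\rho(f,\lambda)\to0$, and Theorem
\ref{stable} applies. In the twice differentiable case, the rescaled level sets converge to the ellipsoid
defined by the Hessian.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Example 1: level sets with rotating axes}

Theorem \ref{main} does not force different level sets to be homothetic. Let $Q(x)=\frac12x^TAx$, where $A$ is
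positive definite with two distinct eigenvalues, and let $J$ be a skew-symmetric matrix that does not commute
with $A$. For small $\varepsilon>0$ and $x\ne0$, the map
\[
s\mapsto\log Q\big(\exp(-\varepsilon sJ)x\big)
\]
is a contraction of $\R$, with a constant independent of $x$. Let $\log f(x)$ be its fixed point, and put
$f(0)=0$. The level set $\{f=\lambda\}$ is the ellipsoid $\{Q=\lambda\}$ rotated by
$\exp(\varepsilon(\log\lambda)J)$.

By the implicit function theorem, $f$ is smooth in $(x,\varepsilon)$ for $x\neq0$, so
$\nabla^2f=A+O(\varepsilon)$ on $\Sp$. Moreover,
\[
f\big(r\exp(2\varepsilon(\log r)J)x\big)=r^2f(x)\qquad\text{for }r>0 .
\]
Hence $\nabla f(x)=O(\|x\|)$, and the Hessian at every $x\ne0$ is orthogonally similar to the Hessian at a
point of $\Sp$. Thus $f\in\mathcal F_{\mu,L}$ for some $0<\mu<L$ when $\varepsilon$ is small. ME minimizes $f$ in
one iteration from every starting point. Yet the axes of the level sets keep turning as $\lambda\to0$, so $f$ is
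not a function of a quadratic and has no Hessian at its minimizer.

\subsection{Example 2: plane search}

The variant of \cite{BC} minimizes $f$ on $\Pi$ and agrees with ME on quadratics. Theorem \ref{main} is false
for it. Split $x=(x',x'')$ into two nonempty blocks and let
\[
f(x)=\tfrac12\|x'\|^2+\sqrt{1+\|x'\|^2}+2\|x''\|^2 .
\]
Then $x_*=0$ and $\nabla f(x)=(\omega(x)x',4x'')$ with $1<\omega\le2$. If one block of $x$ is zero, the chord
$[x,y]$ passes through $0$. Otherwise, write $y=x-s\nabla f(x)$. If the two gradients were dependent, we would
have $\nabla f(y)=-\sigma\nabla f(x)$ with $\sigma>0$, and the two blocks would give
\[
4s-1=\sigma=\frac{\omega(y)}{\omega(x)}\big(s\,\omega(x)-1\big)\le2(2s-1),
\]
which is impossible. So $\Pi=\mathrm{span}\{(x',0),(0,x'')\}$, which contains $0$. Plane search is therefore
exact from every starting point. No level set of $f$ is an ellipsoid, so by Theorem \ref{main} each of them
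contains a point from which ME is not exact.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:c}}

We regard all quantities as functions of $t$ near $-\infty$, and $\sum_\pm$ denotes the sum over the two copies.
Put
\[
\Theta=\sum_\pm\theta,\qquad \eta(t)=\sum_\pm\int_{-\infty}^tk|\dot k|\,ds .
\]
Both are nondecreasing and tend to $0$ at $-\infty$, and $\dot\eta\le\sum_\pm k^2\le2\eta$. By Lemma
\ref{lem:shift} and \eqref{rates}, a bounded shift of time or a change of copy changes $a$, $k$, and $\eta$ by
at most a bounded factor. Integrating \eqref{dt1} gives
\begin{equation}\label{times}
t_1=t+c+O(\eta),\qquad t_2=t+2c+O(\eta).
\end{equation}

By \eqref{system}, $\theta_1-\theta=a+a_1+O(\eta k)$. Summing over the copies and using \eqref{times}, we get
$\Theta(t+c)-\Theta(t)=\dot\Theta(t)+\dot\Theta(t+c)+O(\eta\dot\Theta)$. Integration from $-\infty$ yields
\begin{equation}\label{Theta}
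\Theta(t)+\Theta(t+c)-\int_t^{t+c}\Theta\,ds=O(\eta\Theta).
\end{equation}
In particular, $\Theta(t+c)\ge(c-1-o(1))\Theta(t)$, which gives exponential decay of $\Theta$ if $c>2$. It remains
to exclude $c\le2$. Assume from now on that $\ell:=2c\le4$.

\par\medskip\textbf{Step 1: a variance identity.}
Work on one copy and write $\Delta_ra(t)=a(t+r)-a(t)$. By \eqref{system} and \eqref{rates},
\[
\int_t^{t_2}a\,ds=\phi+\phi_1,\qquad \int_t^{t_2}a^2ds=-\log\cos\phi-\log\cos\phi_1,\qquad
k_1-k=a_2-a+O(k^3).
\]
With \eqref{times} and $k^2\le2\eta$, these become
\begin{equation}\label{moments}
\begin{gathered}
\int_t^{t+\ell}a\,ds=k+k_1+O(\eta k),\qquad
\int_t^{t+\ell}a^2ds=\frac{k^2+k_1^2}{2}+O(\eta k^2),\\
k_1-k=\Delta_\ell a+O(\eta k).
\end{gathered}
\end{equation}
Define
\[
V(t)=\int_t^{t+\ell}a^2ds-\frac1\ell\Big(\int_t^{t+\ell}a\,ds\Big)^2
=\frac1\ell\int_0^\ell\!\!\int_0^{\ell-r}\big(\Delta_ra(t+s)\big)^2ds\,dr .
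\]
Then \eqref{moments} gives
\begin{equation}\label{V1}
V+\Big(\frac1\ell-\frac14\Big)(k+k_1)^2=\frac14(\Delta_\ell a)^2+O(\eta k^2).
\end{equation}
Since $\ell\le4$ and $(k+k_1)^2\ge(k_1-k)^2$, it follows that
\begin{equation}\label{V2}
V\le\Big(\frac12-\frac1\ell\Big)(\Delta_\ell a)^2+C\eta k^2 .
\end{equation}

\par\medskip\textbf{Step 2: a weighted estimate for $\dot k$.}
We have $\frac\ell{12}+\frac1\ell\ge\frac1{\sqrt3}>\frac12$, so we can fix $\varepsilon>0$ with
\begin{equation}\label{margin}
\frac\ell{12}\,e^{-\varepsilon\ell}>\frac12-\frac1\ell .
\end{equation}
For $m>0$ and $\tau$ near $-\infty$, let $w(t)=\min(e^{-\varepsilon t},m)$ and
$\|F\|_w^2=\int_{-\infty}^\tau wF^2dt$. All such norms below are finite because $a^2$ is integrable. In this step
and the next, $C$ is independent of $m$ and $\tau$, while $C_\tau$ may depend on $\tau$ but not on $m$. For
uniformly bounded functions $F$ and $0\le r\le\ell$,
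\begin{equation}\label{shift}
\|F\|_w^2\le\|F(\cdot+r)\|_w^2\le e^{\varepsilon\ell}\|F\|_w^2+C_\tau .
\end{equation}
From $\Delta_\ell a=\Delta_ra+\Delta_{\ell-r}a(\cdot+r)$ and the Cauchy--Schwarz inequality,
\[
\frac{r(\ell-r)}{\ell}(\Delta_\ell a)^2\le(\ell-r)(\Delta_ra)^2+r\big(\Delta_{\ell-r}a(\cdot+r)\big)^2 .
\]
Integrate this in $r$ over $[0,\ell]$ and in $t$ against $w$. With \eqref{shift} and the double integral for $V$,
we obtain
\begin{equation}\label{V3}
\int_{-\infty}^\tau wV\,dt\ \ge\ \frac1\ell\int_0^\ell(\ell-r)\|\Delta_ra\|_w^2\,dr
\ \ge\ \frac\ell{12}\,e^{-\varepsilon\ell}\|\Delta_\ell a\|_w^2-C_\tau .
\end{equation}
Let $B=\sum_\pm\int_{-\infty}^\tau w\eta k^2dt$. By \eqref{V2}, \eqref{margin}, and \eqref{V3}, both
$\|\Delta_\ell a\|_w^2$ and $\int_0^\ell(\ell-r)\|\Delta_ra\|_w^2dr$ are at most $CB+C_\tau$. We claim that
\begin{equation}\label{kdot}
\|\dot k\|_w^2\le CB+C_\tau .
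\end{equation}
If $\ell<4$, this follows from \eqref{V1}, since $V\ge0$ and $|\dot k|\le k$. If $\ell=4$, then \eqref{system} and
\eqref{moments} give
\[
\dot k=k-2a+O(\eta k)=\frac12\int_0^4\Delta_ra\,dr-\frac12\Delta_4a+O(\eta k).
\]
We have already bounded $\|\Delta_4a\|_w^2$ and $\int_0^2\|\Delta_ra\|_w^2dr$. The range $2<r\le4$ reduces to these
through $\Delta_ra=\Delta_4a-\Delta_{4-r}a(\cdot+r)$ and \eqref{shift}. This proves \eqref{kdot}.

\par\medskip\textbf{Step 3: exponential decay.}
Let $I(t)=\sum_\pm\int_{-\infty}^tk^2ds$ and $D(t)=\sum_\pm\int_{-\infty}^t\dot k^2ds$. Since $k\le Ca$ and
$k^2\le2\eta$, we have $I^2\le C\Theta^2\eta$. The Cauchy--Schwarz inequality gives $\eta^2\le ID$. Hence
$\eta I^2\le C\Theta^2ID$ and, for all $t\le\tau$,
\[
\sum_\pm\int_{-\infty}^t\eta k^2ds\le\eta(t)I(t)\le C\,\Theta(\tau)^2D(t).
\]
On $(-\infty,\tau]$, the nonincreasing weight $w$ is a positive superposition of indicators of half-lines
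$(-\infty,t]$ with $t\le\tau$. Therefore
\[
B\le C\,\Theta(\tau)^2\sum_\pm\|\dot k\|_w^2 .
\]
Sum \eqref{kdot} over the copies and fix $\tau$ so negative that the term in $B$ is absorbed by the left-hand side.
Letting $m\to\infty$ gives $\int_{-\infty}^\tau e^{-\varepsilon t}\dot k^2dt<\infty$. By the Cauchy--Schwarz
inequality, $k=O(e^{\varepsilon t/2})$. Consequently $\Theta=O(e^{\varepsilon t/2})$ and $\eta=O(e^{\varepsilon t})$.

\par\medskip\textbf{Step 4: contradiction.}
The function $G(t)=\int_{-\infty}^t\Theta\,ds$ is now finite and positive. Integrating \eqref{Theta} gives
\[
G(t)+G(t+c)-\int_t^{t+c}G\,ds\le Ce^{\varepsilon t}\,\Theta(t).
\]
Since $c\le2$, the error formula of the trapezoidal rule shows that the left-hand side is at least
\[
\frac c2\big(G(t)+G(t+c)\big)-\int_t^{t+c}G\,ds=\frac12\int_0^cr(c-r)\,\dot\Theta(t+r)\,dr\ \ge\ \dot\Theta(t)/C .
\]
Thus $\dot\Theta/\Theta\le Ce^{\varepsilon t}$, and $\log\Theta$ stays bounded as $t\to-\infty$. This contradicts
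$\Theta\to0$ and proves that $c>2$. \hfill$\square$

\end{document}
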